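# On the Existence of the Markovian Traffic Assignment: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian traffic assignment loads a network through successive link choices, and it is defined only when a nonlinear system for the expected costs has a finite solution. The main theorem of Arıkan and Ahipaşaoğlu (2017) asserts that this happens exactly when no cycle has negative expected cost. That assertion is false, so the theorem cannot be proved as stated: a logit model on four nodes with unit costs has no solution. We replace the cycle condition by an exact one and prove that it is equivalent to the other four statements of the theorem, two of which are read in the limit when the costs diverge. The assumptions are those of the original: errors with finite means, no ties, and positive choice probabilities. The proof uses one comparison lemma and one monotone sequence. Under the same assumptions, we show that the assignment exists at every scale of the errors if and only if all cycles have positive expected cost and no two cycles share a node.

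**Keywords:** Markovian traffic assignment, stochastic network loading, existence, comparison principle

## 1 Introduction

Markovian assignment models predict link flows without enumerating routes (Akamatsu, 1996; Baillon and Cominetti, 2008). At each node, a user picks the link that minimizes its perceived cost plus the expected cost of the rest of the trip. The expected costs are therefore defined recursively, and on a cyclic network the recursion may have no finite solution.

Several authors give sufficient conditions for a solution. Baillon and Cominetti (2008) use a condition of subsolution type, and Mai and Frejinger (2022) give a contraction condition for the logit model. Yao and Zhang (2026) treat a wider class of models, which allows zero choice probabilities. They assume a positive expected minimum cost at every step, and argue by conjugate duality and Brouwer's theorem.

Arıkan and Ahipaşaoğlu (2017), cited below as AA, propose a condition that is both necessary and sufficient. Their Theorem 1 asserts that the absence of cycles of negative expected cost is equivalent to each of four statements: the expected costs exist and are unique, the destination is reached with positive probability, the fundamental matrix exists, and the loading equations have a unique solution.

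The network in Figure 1 refutes this assertion. It is a variant of an infeasible logit instance in Tran et al. (2025, Remark 3).

```
2 ⇄ 1 ⇄ 3
    ↓
    d
```

*Figure 1: A network with origin 1, destination d and five links of unit cost.*

Let the errors be independent Gumbel variables with mean zero and dispersion parameter $\theta>0$. Both cycles have expected cost 2, so the condition of AA holds. The expected costs must satisfy $w_d=0$ and

$$w_2=w_3=1+w_1,\qquad e^{-\theta w_1}=e^{-\theta(1+w_2)}+e^{-\theta(1+w_3)}+e^{-\theta}.$$

Substitution gives

$$\left(1-2e^{-2\theta}\right)e^{-\theta w_1}=e^{-\theta}.$$

If $\theta\le\frac12\ln2$, for instance $\theta=0.1$, the left side is not positive and there is no solution.

The error lies in the proof of Proposition 2 of AA. That proof supposes that diverging costs send all flow around a single cycle, whose links then cost their means. In Figure 1, a user who never exits still chooses between two cycles and takes the one that looks cheaper. A round trip then costs $2-(\ln2)/\theta$ on average, which can be negative although each cycle has mean cost 2. A correct condition must take the minimum before the expectation.

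Since the stated theorem is false, we prove the following in its place, under assumptions A1 and A2 of Section 2.

(a) We replace the cycle condition by the absence of a *trap*, a set of nodes in which users can remain forever at nonpositive average perceived cost. With this change, and with choice probabilities read as limits when the costs diverge, all five statements are equivalent (Theorem 1). The proof needs no node labeling, fixed point theorem or duality.

(b) We determine what cycle costs do decide. Positive cycle costs are equivalent to existence at all sufficiently small error scales. They give existence at every scale exactly when the cycles are node-disjoint (Theorem 2).

The ingredients have earlier sources. The decreasing iteration appears in AA, and our Lemma 1 extends their uniqueness argument to inequalities and infinite values. Normalizing a divergent sequence and admitting infinite coordinates are standard in nonlinear Perron–Frobenius theory (Burbanks et al., 2003; Gaubert and Gunawardena, 2004; Akian et al., 2020). The closest general result we know is Theorem 3.1 of Lins (2023), which uses such boundary maps to decide when a monotone homogeneous map has a nonempty, projectively bounded set of positive eigenvectors. Excluding traps also parallels the assumption of Bertsekas and Tsitsiklis (1991) that improper policies have infinite cost. Our proof invokes none of these results.

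Section 2 describes the model, Section 3 proves the corrected theorem, Section 4 examines the cycle condition, and Section 5 concludes.

## 2 Markovian Network Loading

The loading equations separate by destination, and total link flows are sums over destinations. It therefore suffices to treat one destination $d$.

Let $N$ be the finite nonempty set of transient nodes, and let $V=N\cup\{d\}$. The successors of $i\in N$ form the set $N^+(i)\subseteq V$. No link leaves $d$, and every node of $N$ has a path to $d$. Routes may repeat nodes, while cycles are directed and simple.

Link $(i,j)$ has perceived cost $\tilde c_{ij}=t_{ij}-\tilde\epsilon_{ij}$, where $t_{ij}$ is deterministic and $\tilde\epsilon_{ij}$ is random. For $w\in\mathbb R^V$, define

$$\varphi_i(w)=\mathbb E\Big[\min_{j\in N^+(i)}\{\tilde c_{ij}+w_j\}\Big],\qquad i\in N, \tag{1}$$

and let $p_{ij}(w)$ be the probability that $j$ attains the minimum. Set $p_{ij}(w)=0$ if $(i,j)$ is not a link. We assume the following throughout.

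**A1** The errors have finite means.

**A2** For every $w\in\mathbb R^V$ and $i\in N$, the minimizer in (1) is almost surely unique, and $p_{ij}(w)>0$ for all $j\in N^+(i)$.

These assumptions are contained in properties P1 and P2 of AA. They hold, for example, if the errors at each node are integrable and have an everywhere positive joint density, as in Figure 1.

Write $s_{ij}=\mathbb E[\tilde c_{ij}]$, and let $\bar s_i$ be the infimum of the $s$-costs of routes from $i$ to $d$. The expected costs are the real solutions of

$$w_i=\varphi_i(w)\quad(i\in N),\qquad w_d=0. \tag{2}$$

Given a demand vector $h\ge0$, the node flows $x$ and link flows $g$ satisfy

$$Q=\big(p_{ij}(w)\big)_{i,j\in N},\qquad (I-Q^\top)x=h,\qquad g_{ij}=x_i\,p_{ij}(w). \tag{3}$$

We say that *the assignment exists* if (2)–(3) has a real solution.

## 3 An Exact Existence Condition

We use three properties, valid for $u,w\in\mathbb R^V$ and $i\in N$. A scalar added to a vector is added to every coordinate.

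**P1** The functions $\varphi_i$ and $p_{ij}$ are continuous. For $a\in\mathbb R$, we have $\varphi_i(w+a)=\varphi_i(w)+a$ and $p_{ij}(w+a)=p_{ij}(w)$.

**P2** $\varphi_i(u)\le\varphi_i(w)+\sum_j p_{ij}(w)(u_j-w_j)$.

**P3** $\varphi_i(w)\le s_{ij}+w_j$ for all $j\in N^+(i)$.

Continuity follows from dominated convergence and the absence of ties. For P2, bound the minimum at $u$ by the term of the link that is optimal at $w$, and take expectations. The rest is immediate from (1). By P2 and A2, $\varphi_i$ is nondecreasing, and it is strictly increasing in $w_j$ for each $j\in N^+(i)$.

We extend $\varphi_i$ to $v\in(-\infty,\infty]^V$ by

$$\varphi_i(v)=\lim_{K\to\infty}\varphi_i(v\wedge K),$$

where $v\wedge K$ has coordinates $\min\{v_j,K\}$. By monotone convergence, formula (1) remains valid.

**Definition.** A *subsolution* is a vector $u\in\mathbb R^V$ with $u_i\le\varphi_i(u)$ for all $i\in N$. A *supersolution* is a vector $v\in(-\infty,\infty]^V$, with at least one finite coordinate, such that $v_i\ge\varphi_i(v)$ for all $i\in N$. A *trap* is a supersolution with $v_d=\infty$.

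In terms of its finite coordinates, a trap is a nonempty set $B\subseteq N$ with real numbers $(v_i)_{i\in B}$ such that

$$v_i\ \ge\ \mathbb E\Big[\min_{j\in N^+(i)\cap B}\{\tilde c_{ij}+v_j\}\Big],\qquad i\in B, \tag{4}$$

where an empty minimum is $\infty$. If the expectation and the minimum are interchanged, (4) becomes the usual certificate for a cycle of nonpositive expected cost (see Section 4).

We begin by comparing subsolutions with supersolutions.

**Lemma 1.** *If $u$ is a subsolution and $v$ is a supersolution, then $v-u$ attains its minimum over $V$ at $d$. In particular, $v$ is not a trap.*

**Proof.** The minimum $a$ of $v-u$ is finite, and $v\ge u+a$. Suppose it is attained at $i\in N$ but not at some successor of $i$. For large $K$, strict monotonicity gives

$$v_i\ge\varphi_i(v\wedge K)>\varphi_i(u+a)\ge u_i+a=v_i,$$

a contradiction. So the minimum passes from a node to all its successors, and hence along a path to $d$. ∎

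Next we construct a monotone sequence. Choose a spanning tree directed toward $d$, and let $w^0_i$ be the $s$-cost of the tree path from $i$ to $d$, with $w^0_d=0$. Define

$$w^{n+1}_i=\varphi_i(w^n)\quad(i\in N),\qquad w^{n+1}_d=0. \tag{5}$$

Property P3 gives $w^1\le w^0$, and monotonicity then gives $w^{n+1}\le w^n$ for all $n$. Thus every $w^n$ is a supersolution.

Two statements in the theorem of AA refer to choice probabilities, which need a meaning when the costs diverge. Let $p^*$ be any limit point of the bounded sequence $p(w^n)$, and put $Q^*=(p^*_{ij})_{i,j\in N}$. The results below hold for every choice of the tree and of the limit point.

The sequence (5) is either unbounded or bounded, and we take the two cases in turn.

**Proposition 1.** *If $(w^n)$ is unbounded, then a trap exists and (2) has no real solution. Moreover, some node has no route to $d$ of positive probability under $p^*$, and $I-Q^*$ is singular.*

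**Proof.** Put $v^n=w^n-\min_{j\in V}w^n_j$. Each $v^n$ is a nonnegative supersolution with a zero coordinate, and $v^n_d\to\infty$. Pass to a subsequence along which $p(v^n)=p(w^n)\to p^*$ and $v^n\to v\in[0,\infty]^V$. Then $v$ has a zero coordinate and $v_d=\infty$.

In the inequality $\varphi_i(v^n\wedge K)\le v^n_i$, let $n\to\infty$ and then $K\to\infty$. This gives $\varphi_i(v)\le v_i$, so $v$ is a trap. By Lemma 1 there is no subsolution, and hence no real solution of (2).

Let $B=\{i:v_i<\infty\}$. Property P2 with $u=0$ and $w=v^n$ gives

$$\sum_j p_{ij}(v^n)\,v^n_j\ \le\ v^n_i-\varphi_i(0).$$

For $i\in B$ the right side is bounded, and every term on the left is nonnegative. Therefore $p^*_{ij}=0$ whenever $i\in B$ and $j\notin B$, so no route of positive probability leads from $B$ to $d$. The $|B|$ rows of $I-Q^*$ indexed by $B$ vanish outside $B$, and each sums to zero. They lie in a space of dimension $|B|-1$, so $I-Q^*$ is singular. ∎

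**Proposition 2.** *If $(w^n)$ is bounded, then no trap exists, and $w^n$ converges to the unique real solution $w$ of (2). Moreover, $w_i\le\bar s_i$ for all $i\in N$, $p^*=p(w)$ is positive on every link, $I-Q^*$ is nonsingular, and (2)–(3) has a unique real solution.*

**Proof.** The monotone sequence converges, and its limit $w$ solves (2) by continuity. Lemma 1 with $u=w$ excludes traps. If $w'$ is another solution, Lemma 1 gives both $w'-w\ge0$ and $w-w'\ge0$. Summing P3 along any route gives $w_i\le\bar s_i$.

By continuity $p^*=p(w)$, which is positive on every link by A2. Every node therefore reaches $d$ within $|N|$ steps with positive probability, so all row sums of $(Q^*)^{|N|}$ are less than one. Hence $\sum_{n\ge0}(Q^*)^n$ converges and is the inverse of $I-Q^*$. Equations (3) now determine unique nonnegative flows. ∎

The two propositions together give the corrected theorem.

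**Theorem 1.** *Under A1 and A2, with $p^*$ and $Q^*$ as above, any one of the following implies the other four.*

*(i) There is no trap.*

*(ii) System (2) has a unique real solution, and it satisfies $w_i\le\bar s_i$ for all $i\in N$.*

*(iii) Every node of $N$ has a route to $d$ of positive probability under $p^*$.*

*(iv) The matrix $I-Q^*$ is nonsingular.*

*(v) The loading equations (2)–(3) have a unique real solution.*

*When these statements hold, $p^*$ and $Q^*$ are the choice probabilities and transition matrix of the solution. When they fail, (2) has no real solution.*

**Proof.** If $(w^n)$ is bounded, all five statements hold by Proposition 2. Otherwise, all five fail by Proposition 1. The last two assertions are part of those propositions. ∎

Two familiar kinds of test follow. The first relaxes (2) to inequalities, in the spirit of Baillon and Cominetti (2008) and Tran et al. (2025). It also confirms the parameter restriction in Proposition 5 of AA. The second is the classical spectral condition for logit loading (see Akamatsu, 1996).

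**Corollary 1.** *Assume A1 and A2.*

*(a) The assignment exists if and only if there is a subsolution. In particular, if $\varphi_i(0)\ge0$ for all $i\in N$, then it exists and $w\ge0$.*

*(b) Let the errors be independent Gumbel variables with mean zero and common dispersion parameter $\theta$. For $i,j\in N$, put $M_{ij}=e^{-\theta t_{ij}}$ if $(i,j)$ is a link and $M_{ij}=0$ otherwise. The assignment exists if and only if the spectral radius $\rho(M)$ is less than one.*

**Proof.** (a) A solution is a subsolution, and a subsolution excludes traps by Lemma 1. If $0$ is a subsolution, Lemma 1 with $u=0$ and $v=w$ gives $w\ge0$.

(b) Here $e^{-\theta\varphi_i(v)}=\sum_{j\in N^+(i)}e^{-\theta(t_{ij}+v_j)}$. The substitution $y_i=e^{-\theta v_i}$ identifies traps with nonzero vectors $y\ge0$ satisfying $My\ge y$. If $\rho(M)<1$, no such vector exists, since $y\le M^ny\to0$. If $\rho(M)\ge1$, one is supplied by the Perron–Frobenius theorem, which states that a nonnegative matrix has a nonzero nonnegative eigenvector for its spectral radius. ∎

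## 4 Scope of the Cycle Condition

To see what cycle costs decide, we hold the means $s_{ij}$ fixed and vary the size of the errors. Put $\tilde\eta_{ij}=\tilde\epsilon_{ij}-\mathbb E[\tilde\epsilon_{ij}]$. The model at *scale* $\sigma$ has perceived costs $s_{ij}-\sigma\tilde\eta_{ij}$, so the original model has scale 1. Assumptions A1 and A2 hold at every scale $\sigma>0$, as one sees by dividing the terms in (1) by $\sigma$. Cycle costs below are computed with $s$.

**Theorem 2.** *Under A1 and A2, there is $\sigma^*\in[0,\infty]$ such that the assignment exists at scale $\sigma>0$ if and only if $\sigma<\sigma^*$. Furthermore:*

*(a) $\sigma^*>0$ if and only if every cycle has positive cost;*

*(b) $\sigma^*=\infty$ if and only if every cycle has positive cost and no two distinct cycles share a node.*

**Proof.** *Threshold.* Let $\Sigma$ be the set of scales $\sigma\ge0$ at which (4) holds for some $B$ and $v$. For a fixed trap, the right side of (4) is concave in $\sigma$. It is largest at $\sigma=0$, because an expected minimum is at most the minimum of the expectations. It is therefore nonincreasing on $[0,\infty)$, and a trap remains a trap at all larger scales.

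To see that $\Sigma$ is closed, take traps $v^n$ at scales $\sigma_n\to\sigma$, each shifted to have minimum zero. A subsequence converges in $[0,\infty]^V$ to a vector $v$ with a zero coordinate and $v_d=\infty$. The minima in (1) have a common integrable lower bound, so Fatou's lemma shows that $v$ is a trap at scale $\sigma$. Thus $\Sigma=[\sigma^*,\infty)$, where $\sigma^*=\infty$ if $\Sigma$ is empty. Theorem 1 gives the first claim.

*Part (a).* At scale zero, (4) says that

$$\text{every } i\in B \text{ has a successor } j\in B \text{ with } v_i\ge s_{ij}+v_j. \tag{6}$$

If (6) holds, follow such successors until a node repeats. Summing the inequalities around the resulting cycle shows that its cost is nonpositive. Conversely, given a cycle of nonpositive cost, let $B$ be its node set and fix $i_0\in B$. Put $v_{i_0}=0$, and for the other nodes let $v_i$ be the cost from $i$ to $i_0$ along the cycle. Then (6) holds. Hence $0\in\Sigma$ exactly when some cycle has nonpositive cost.

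*Part (b).* Suppose that the cycles are node-disjoint and that (4) holds at some scale. Every node of $B$ has a successor in $B$. In the subgraph induced by $B$, choose a strongly connected component $C$ that no link of this subgraph leaves. Each link from $C$ into $B$ then lies on a cycle in $C$. By disjointness, each $i\in C$ has exactly one successor $j$ in $B$, so (4) reads $v_i\ge s_{ij}+v_j$. Thus (6) holds on $C$, and some cycle has nonpositive cost. This proves sufficiency.

For necessity, positivity follows from (a). Suppose two distinct cycles, of costs $L_1$ and $L_2$, share a node. Following them until they separate, we find a common node $i$ at which they use different links $(i,j)$ and $(i,k)$. If $w$ solves (2) at scale $\sigma$, summing P3 along the rest of each cycle gives

$$s_{ij}+w_j\le L_1+w_i,\qquad s_{ik}+w_k\le L_2+w_i.$$

Keeping only these two links in $w_i=\varphi_i(w)$ and cancelling $w_i$, we obtain

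$$0\le\mathbb E\big[\min\{L_1-\sigma\tilde\eta_{ij},\,L_2-\sigma\tilde\eta_{ik}\}\big]\le\max\{L_1,L_2\}-\frac{\sigma}{2}\,\mathbb E\,|\tilde\eta_{ij}-\tilde\eta_{ik}|. \tag{7}$$

The last step uses $\max\{a,b\}=(a+b+|a-b|)/2$ and the zero means. The final expectation is positive. Otherwise $\tilde c_{ij}-\tilde c_{ik}$ would be almost surely constant, and link $(i,j)$ would never be chosen when $w_j-w_k$ is large, contrary to A2. So (7) fails for large $\sigma$, and $\sigma^*<\infty$. ∎

Theorem 2 shows that the condition of AA fails in two ways. A cycle of cost zero already rules out a solution, and intersecting cycles rule one out once the errors are large enough. Their four-node test network has a single cycle, of positive cost under the logit model, so their logit experiments on it could not reveal either failure.

The counterexample also applies to Theorem 2 of AA, which asserts the existence of an equilibrium under the cycle condition for positive, strictly increasing link cost functions. Give each link of Figure 1 the cost $1+f/(1+f)$ at flow $f\ge0$, and take $\theta=0.1$. All link costs are below 2, so a solution would satisfy $e^{-\theta w_1}>2e^{-0.4}e^{-\theta w_1}$. This is impossible because $2e^{-0.4}>1$.

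## 5 Conclusion

Network topology and mean link costs do not in general determine whether the Markovian assignment exists, and Theorem 1 of AA is false as stated. For integrable errors with no ties and positive choice probabilities, its five equivalences hold once negative cycles are replaced by traps. A single decreasing sequence proves them all: it either converges to the solution or, after normalization, yields a trap. The test that all cycles have positive cost remains exact when the cycles are node-disjoint. This is a narrow class, since a two-way street through three transient nodes already lies outside it.
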